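# Bicriteria approximation of dynamic hierarchies with few change points per vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy in a temporal directed network can be discovered by minimizing agony while allowing each vertex to change its rank at most $\ell$ times. Even for $\ell=1$ it is NP-hard to decide whether the agony can be zero, which rules out ordinary approximation. We show that the problem becomes approximable, for every $\ell$, if we allow polylogarithmically more changes. For a network with $m$ edges and a fixed $\varepsilon>0$, a randomized algorithm finds in expected quasi-polynomial time a ranking with at most $1+\varepsilon$ times the optimal agony, in which *every* vertex changes at most $\ell\log^{O(1)}m$ times. Expected polynomial time suffices for $O(\ell m^\beta)$ changes, for any fixed $\beta>0$. If the number of ranks is limited to $k$, we use at most $(1+\varepsilon)k+1$ ranks. For every fixed $\ell\ge2$, some power of $\log m$ is necessary, unless NP has randomized quasi-polynomial algorithms. Our method also gives a quasi-polynomial time polylogarithmic approximation for the min–max $s$–$t$ cut problem with arbitrary cost scenarios.

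## 1 Introduction

Teams, animals, and users of social networks tend to arrange themselves into levels, and the directions of their interactions reveal those levels. *Agony* [2, 3] measures how well a ranking $r$ explains a directed network: an edge $(u,v)$ costs nothing if $r(u)<r(v)$, and $r(u)-r(v)+1$ otherwise.

Ranks also evolve, and Tatti [1] introduced two ways of modelling this. The first penalizes the total distance that the ranks travel, and is solvable in polynomial time. The second, SEG-AGONY, limits the number of times each vertex may change its rank. It describes each participant by a few events, such as a promotion or the collapse of a team, however large these events are. Unfortunately, SEG-AGONY admits no multiplicative approximation unless P = NP. Tatti gave a heuristic for one change point and left a method for several change points open.

In this paper we give an algorithm with a guarantee for any number of change points. It comes within $1+\varepsilon$ of the best agony attainable with $\ell$ changes per vertex, and uses at most $\alpha\ell$ changes per vertex. For fixed $\varepsilon$, the factor $\alpha$ is polylogarithmic in quasi-polynomial time, and $O(m^\beta)$ in polynomial time. An optional limit $k$ on the number of ranks is exceeded by at most $\varepsilon k+1$. We also show that, for fixed $\ell\geq2$ and under a standard assumption, the best $\alpha$ attainable in quasi-polynomial time is $\log^{\Theta(1)}m$.

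The main difficulty is that the bound must hold for all vertices simultaneously. Threshold rounding makes strongly correlated decisions, so a vertex that rarely changes on average may occasionally change very often. We write the fractional ranking as a max–min of pieces, each obtained by clipping all ranks between the ranks of two nodes. The change budgets of a piece shrink with its width. Since the pieces can be rounded independently, we obtain concentration.

Section 2 defines the problem and states the main results. Section 3 reduces it to a static problem and introduces a relaxation, which we round in Sections 4 and 5. Section 6 discusses related work and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries and problem definition

We write $x_+=\max(x,0)$, and $\operatorname{med}$ for the median of three numbers. Running times omit a polynomial factor in the encoding length of the weights, and we allow sampling of uniform and exponential real variables.

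A *temporal graph* $G=(V,E)$ has $m\ge2$ edges of the form $(u,v,w,t)$, where $w>0$ is a weight and $t$ is a time stamp. Let $T$ be the set of time stamps. A *rank assignment* is a function $r\colon V\times T\to\mathbb N$, and its score is
$$q(r,G)=\sum_{(u,v,w,t)\in E}w\,\bigl(r(u;t)-r(v;t)+1\bigr)_+ .$$
Let $\mathit{ch}(v;r)$ be the number of pairs of consecutive time stamps at which the ranks of $v$ differ.

**Problem 1 (SEG-AGONY).** Given $G$, an integer $\ell\ge1$, and $k\in\{1,2,\dots,\infty\}$, minimize $q(r,G)$ subject to $0\le r(v;t)\le k-1$ and $\mathit{ch}(v;r)\le\ell$ for all $v$ and $t$.

Our main result is the following.

**Proposition 1.** *Let $1/m\le\varepsilon\le1$ and let $J\ge1$ be an integer. Given an instance of SEG-AGONY with optimal score $\mathit{OPT}$, a randomized algorithm finds in expected time $m^{O(J)}$ a rank assignment $r$ with*
$$q(r,G)\le(1+\varepsilon)\mathit{OPT},\qquad \mathit{ch}(v;r)\le\alpha\ell,\qquad 0\le r(v;t)\le\lceil(1+\varepsilon)(k-1)\rceil$$
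*for every $v$ and $t$, where $\alpha=O\bigl(m^{18/J}(J\varepsilon^{-1}\log m)^9\bigr)$.*

Taking $J=\lceil\log_2m\rceil$ gives $\alpha=O(\varepsilon^{-9}\log^{18}m)$ in time $m^{O(\log m)}$. For fixed $\varepsilon$, a constant $J>18/\beta$ gives $\alpha=O(m^\beta)$ in polynomial time. The next result shows that some power of the logarithm is needed.

**Proposition 2.** *For every constant $H\geq 2$, it is NP-hard to distinguish between unweighted temporal graphs in which*

1. *some rank assignment has score $0$ and at most $2$ changes per vertex, and*
2. *every rank assignment with score $0$ changes some vertex more than $H$ times.*

*The number of ranks is unrestricted in both cases. For some constant $c_0>0$, the same holds for $H=(\log m)^{c_0}$ under quasi-polynomial time reductions.*

Since the optimal score in the first case is $0$, this lower bound applies to every fixed $\ell\ge2$ and to every multiplicative guarantee on the agony.

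## 3 Static agony with budgets

### 3.1 The static problem

Let $X$ be a finite set of *nodes*. An ordered pair $(u,v)$ is a *descent* of a function $f\colon X\to\mathbb R$ if $f(u)>f(v)$. A *budget* is a function $b\colon X\times X\to\mathbb R_{\ge0}$. Its *load* $b(f)$ is the total $b$-weight of the descents of $f$. We write $\|b\|$ for the sum of all its entries.

**Problem 2 (BUDGET-AGONY).** Given nodes $X$, weighted arcs $A$, a set of budgets $\mathcal B$, and an integer $k$, find $r\colon X\to\{0,\dots,k-1\}$ minimizing $\sum_{(u,v,w)\in A}w\,(r(u)-r(v)+1)_+$ subject to $b(r)\le1$ for all $b\in\mathcal B$.

**Proposition 3.** *Let $0<\varepsilon\le1$, let $J\ge1$ be an integer, and let $N\ge\max\{|X|,k,|\mathcal B|,1/\varepsilon,4\}$. In expected time $N^{O(J)}$ we can find $R\colon X\to\{0,\dots,\lceil(1+\varepsilon)(k-1)\rceil\}$ whose score is at most $1+\varepsilon$ times the optimum of BUDGET-AGONY, and which satisfies*
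$$b(R)\le\alpha=O\bigl(N^{18/J}(J\varepsilon^{-1}\log N)^9\bigr)\qquad\text{for every }b\in\mathcal B .$$

Proposition 1 follows by time expansion, as in [1]. Create a node $v_t$ whenever $v$ has an incident edge at time $t$, and an arc $(u_t,v_t,w)$ for each edge $(u,v,w,t)$. Give each non-isolated vertex a budget with weight $1/\ell$ on both orientations of each pair of its consecutive nodes.

Restricting a rank assignment to the nodes does not add changes. Conversely, a ranking of the nodes extends to $V\times T$ without additional changes. Removing unused ranks increases neither the score nor the loads, so we may assume $k\le2m$ and take $N=2m$.

Proposition 3 also applies to cuts. In the *min–max $s$–$t$ cut* problem we are given a directed graph with $n$ vertices and $K$ nonnegative integer cost vectors on its edges, called scenarios. We seek an $s$–$t$ cut whose largest cost over the scenarios is minimal.

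**Corollary 1.** *Let $N=\max\{n,K,4\}$. Min–max $s$–$t$ cut has an $O(\log^{18}N)$-approximation in expected time $N^{O(\log N)}$, and an $O(N^\beta)$-approximation in expected polynomial time for every fixed $\beta>0$.*

*Proof.* A cut of cost zero can be found by reachability, so assume that the optimum is positive. For $g=1,2,4,\dots$, apply Proposition 3 with $k=2$, $\varepsilon=1$, the single arc $(t,s,1)$, and the scenarios divided by $g$ as budgets. Stop when $R(s)>R(t)$. This happens at the latest when $g$ is at least the optimum, because then the indicator of the optimal source side is feasible and has score $0$. Every edge leaving $\{v:R(v)\ge R(s)\}$ is a descent, so this cut costs at most $\alpha g$ in each scenario. ∎

### 3.2 The relaxation

We use the Sherali–Adams hierarchy [5]. For each $U\subseteq X$ with $|U|\le3J+3$, the linear program contains a probability distribution for the ranks $r_U\in\{0,\dots,k-1\}^U$. These distributions must agree on common subsets. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for their probabilities and expectations, and reserve $\mathbb P$ and $\mathbb E$ for the random choices of the algorithm.

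For every $b\in\mathcal B$, every $U$ with $|U|\le3J$, and every assignment $x$ to $U$, we require
$$\sum_{u,v}b(u,v)\,\tilde{\mathbb P}(r_u>r_v,\ r_U=x)\le\tilde{\mathbb P}(r_U=x).\tag{1}$$
We minimize $\sum_{(u,v,w)\in A}w\,\tilde{\mathbb E}(r_u-r_v+1)_+$. This program has size $N^{O(J)}$, and its value $\mathit{LP}$ is at most the optimum of BUDGET-AGONY.

Fix an optimal solution, and call a budget *admissible* if it satisfies (1). Restricting an admissible budget to a subset of pairs keeps it admissible. Taking $U=\emptyset$ in (1) shows that
$$\bar b:=\sum_{u,v}b(u,v)\,\tilde{\mathbb P}(r_u>r_v)\le1 .$$

**Definition 1.** A *view* $\psi$ consists of a set $U$ of at most $3J$ *anchor* nodes and a real function $\psi(x,i)$ that is nondecreasing in the rank $i$ for every assignment $x$ to $U$. We write $\psi_v=\psi(r_U,r_v)$ and define
$$\mu(v)=\tilde{\mathbb E}\,\psi_v,\qquad\delta(u,v)=\tilde{\mathbb E}(\psi_u-\psi_v)_+,\qquad\rho(u,v)=\tilde{\mathbb E}|\psi_u-\psi_v| .$$
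The *range* of $\psi$ is $\psi(r_U,k-1)-\psi(r_U,0)$, and its *width* is the expected range. The *length* of a budget is $\mathit{len}_\psi(b)=\sum_{u,v}b(u,v)\delta(u,v)$.

The anchors and any three nodes have a joint distribution, so $\rho$ satisfies the triangle inequality. We also have
$$\mu(v)-\mu(u)=\delta(v,u)-\delta(u,v)=\rho(u,v)-2\delta(u,v).\tag{2}$$
By monotonicity, $(\psi_u-\psi_v)_+$ is at most the range, and it vanishes unless $r_u>r_v$. Multiplying (1) by the range and summing over $x$ gives
$$\mathit{len}_\psi(b)\le\text{width of }\psi\qquad\text{for every admissible }b.\tag{3}$$
Thus every budget is short in a narrow view. Similarly, if the range never exceeds a number $M$, then $\mathit{len}_\psi(b)\le M\bar b$.

### 3.3 Parameters and random shifts

We fix
$$\eta=\frac{\varepsilon}{40J},\qquad L=\lceil\log_2 4N\rceil,\qquad\gamma=\frac{\eta}{4L},$$
$$\Lambda=\bigl\lceil\max\{16/\gamma^2,\ N^{6/J}\}\bigr\rceil,\qquad W=\frac{8\Lambda^2}{\eta^2},\qquad\lambda=\frac{\eta}{5L^2W\Lambda}.$$
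Here $\eta$ is the loss per level of recursion and $\Lambda$ is the ratio of consecutive scales. Note that $(1+\eta)^{7J}\le2$.

We repeatedly take maxima of many functions, and need few of them to come close to the maximum. For this we use the exponential shifts of Miller et al. [6, 7].

**Lemma 1.** *Given $a>0$ and real numbers $g_c(v)$ for $c,v\in X$, we can sample $\xi\in[0,a]^X$ in expected polynomial time so that, for every $v$, the set*
$$C(v)=\Bigl\{c: g_c(v)+\xi_c\ge\max_{c'}\bigl(g_{c'}(v)+\xi_{c'}\bigr)-\gamma a\Bigr\}$$
*always has at most $L$ elements and satisfies $\mathbb E|C(v)|\le1+\eta$.*

We express concentration as follows.

**Definition 2.** A random variable is *$(y,z)$-bounded* if it is at most $Y+Z$, where $Y,Z\ge0$ are functions of the same random choices, $\mathbb E\exp(\lambda Y)\le1+\lambda y$, and $\mathbb EZ\le z$.

The term $Z$ collects the contribution of the smallest scale, which will be negligible.

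## 4 Rounding a single view

Throughout, $\theta$ is an independent uniform number in $[0,1)$. For real $x$ and $y$,
$$\mathbb E\bigl(\lfloor x+\theta\rfloor-\lfloor y+\theta\rfloor\bigr)_+=(x-y)_+ .\tag{4}$$
Hence the load of $\lfloor\mu+\theta\rfloor$ is at most $\mathit{len}_\psi(b)$ in expectation. This is not enough when there are many budgets.

**Example 1.** Take a node $o$ and $p$ leaves, with a budget of weight $1$ on each pair $(\text{leaf},o)$. Let $r_o=1$ with probability $i/p$, and $r_o=0$ otherwise. Give one random leaf the rank $r_o+1$ and the others the rank $r_o$. The load is always $1$. However, all leaves have the same mean rank $(i+1)/p$, so a threshold separates either none or all of them from $o$. With one such star for each $i=0,\dots,p-1$, every $\theta$ gives some budget a load of $p$.

To avoid this, we modify $\mu$ before rounding it. For nodes $c$ and $d$, add $c,d$ to the anchors and define the view
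$$\psi^{cd}=\operatorname{med}(\psi_c,\psi_d,\psi)+\eta\bigl(|\psi-\psi_d|-|\psi-\psi_c|\bigr).$$
As a function of $\psi$, this has slope $1+2\eta$ or $1-2\eta$ between $\psi_c$ and $\psi_d$, and slope $0$ elsewhere. Therefore
$$\delta^{cd}\le(1+2\eta)\delta,\qquad\text{width of }\psi^{cd}\le(1+2\eta)\rho(c,d).\tag{5}$$
For instance, if $c$ and $d$ are leaves of a star in Example 1, then this view cannot tell the other leaves from $o$.

Substituting $c=v$ or $d=v$ gives
$$\mu^{vd}(v)=\mu(v)+\eta\rho(d,v),\qquad\mu^{cv}(v)=\mu(v)-\eta\rho(c,v),\tag{6}$$
and consequently
$$\mu(v)=\max_c\min_d\mu^{cd}(v).\tag{7}$$
The terms with $\eta$ ensure that only nodes $c,d$ close to $v$ are competitive in (7). By (5), their views are narrow.

This leads to the following procedure. Let $\Delta_j=\Lambda^{j-J}$ for $0\le j\le J$. Here and later, all calls and sampling steps use independent randomness.

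**Algorithm SMOOTH$(\psi,j)$.** If $j=0$, return $\mu$. Otherwise set $a=\Delta_j/2$ and do the following.

1. Call $(c,d)$ *narrow* if $\psi^{cd}$ has width at most $W\Delta_{j-1}$. For narrow pairs, let $\Phi^{cd}=\text{SMOOTH}(\psi^{cd},j-1)+\zeta_{cd}$, where $\zeta_{cd}$ is uniform in $[0,\Delta_{j-1}]$. For other pairs, let $\Phi^{cd}=\mu^{cd}$.
2. Apply Lemma 1 to $g_c(v)=\min_d\mu^{cd}(v)$ with parameter $a$. This gives shifts $\xi_c$ and sets $C(v)$.
3. For each $c$, apply Lemma 1 to the numbers $-\mu^{cd}(v)$, indexed by $d$ and $v$, with parameter $\gamma a/2$. This gives shifts $\xi_{cd}$ and sets $D_c(v)$.
4. Return $\Phi(v)=\max_c\min_d\bigl(\Phi^{cd}(v)+\xi_c-\xi_{cd}\bigr)$.

**Proposition 4.** *Let $0\le j\le J$ and $K_j=(1+\eta)^{5j}$. Suppose that $\psi$ has at most $3J-2j$ anchors and width at most $W\Delta_j$. Then $\Phi=\mathrm{SMOOTH}(\psi,j)$ has the following properties.*

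- (a) *$|\Phi(v)-\mu(v)|\le\Delta_j$ for all $v$.*
- (b) *$\mathbb E(\Phi(u)-\Phi(v))_+\le K_j\,\delta(u,v)$ for all $u,v$.*
- (c) *For every admissible $b$, the load $b(\lfloor\Phi+\theta\rfloor)$ is $\bigl(K_j\,\mathit{len}_\psi(b),\ K_jW\Delta_0\|b\|\bigr)$-bounded.*

Now let $h>0$, and let $\psi$ be a view with at most $J$ anchors whose range never exceeds $Wh$. Define
$$Q=\mathrm{ROUND}(\psi,h)=h\,\bigl\lfloor\mathrm{SMOOTH}(\psi/h,J)+\theta\bigr\rfloor .$$
Since $\Delta_J=1$, Proposition 4 and (4) give
$$|Q-\mu|\le2h,\qquad\mathbb E(Q(u)-Q(v))_+\le K_J\,\delta(u,v),\tag{8}$$
$$b(Q)\text{ is }\bigl(K_JW\bar b,\ K_JW\Delta_0\|b\|\bigr)\text{-bounded for every admissible }b.\tag{9}$$

The recursion has depth $J$ and at most $N^2$ children per call, and each view is a table of size $N^{O(J)}$. Thus ROUND runs in expected time $N^{O(J)}$.

## 5 Computing seg-agony

ROUND produces only about $W$ distinct values, whereas a hierarchy may need $k\gg W$ ranks. A forward arc must stay *strictly* forward, so we need to recover the finer scales as well.

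We split a view into a part near a centre $c$ and a remainder. The remainder is rounded coarsely, and the near part is handled recursively. Let $\psi$ be an integer-valued view with $|\psi|\le\Lambda^j$, where $j\ge1$. For a node $c$, add $c$ to the anchors and define
$$\psi^c=\operatorname{med}\bigl(-\Lambda^{j-1},\ \psi-\psi_c,\ \Lambda^{j-1}\bigr),\qquad\chi^c=\psi-\eta|\psi-\psi_c|-(1-\eta)\psi^c .$$
As a function of $\psi$, the remainder $\chi^c$ has slopes $1+\eta$, $2\eta$, $0$, $1-\eta$, from left to right. Hence both $\psi^c$ and $\chi^c$ are views. The slopes of $\chi^c$ and $(1-\eta)\psi^c$ add up to at most $1+\eta$, so
$$\delta_{\chi^c}+(1-\eta)\,\delta_{\psi^c}\le(1+\eta)\,\delta_\psi.\tag{10}$$
The mean of $\chi^c+(1-\eta)\psi^c$ at $v$ is $\mu(v)-\eta\rho(c,v)$, and the maximum of this over $c$ is $\mu(v)$.

Write $\omega_j=\eta^2\Lambda^{j-1}$ for $j\ge-1$.

**Algorithm RANK$(\psi,j)$.** Set $h=\omega_{j-1}/2$. If $j=0$, return $\mathrm{ROUND}(\psi,h)$. Otherwise do the following.

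1. For each $c$, compute $Q^c=\mathrm{ROUND}(\chi^c,h)$ and $F^c=\mathrm{RANK}(\psi^c,j-1)$.
2. Apply Lemma 1 to $g_c(v)=\mu(v)-\eta\rho(c,v)$ with $a=\omega_j/2$. This gives shifts $\xi_c$ and sets $C(v)$.
3. Return $F(v)=\max_c\bigl(\xi_c+Q^c(v)+(1-\eta)F^c(v)\bigr)$.

The views passed to ROUND have range at most $4\Lambda^j=Wh$, as required.

**Proposition 5.** *Let $0\le j\le J$, $\Gamma_j=K_J(1+\eta)^{2j}$, and $M_j=(j+1)W\Gamma_j$. Suppose that $\psi$ is integer-valued, has at most $J-j$ anchors, and satisfies $|\psi|\le\Lambda^j$. Then $F=\mathrm{RANK}(\psi,j)$ has the following properties.*

- (a) *$|F(v)-\mu(v)|\le\omega_j$ for all $v$.*
- (b) *For all $u,v$, with $\tau=\bigl(\tilde{\mathbb P}(\psi_u<\psi_v)-(2j+1)\eta\bigr)_+$,*
$$\mathbb E\bigl(F(u)-F(v)+\tau\bigr)_+\le\Gamma_j\,\delta(u,v).$$
- (c) *For every admissible $b$, the load $b(F)$ is $\bigl(M_j\bar b,\ M_j\Delta_0\|b\|\bigr)$-bounded.*

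Part (b) says that an arc that is forward in the relaxation stays forward by almost one unit. A slight stretch completes the algorithm.

We may assume $k\ge2$. Take the view $\psi(i)=i$, which has no anchors, and the least $j\ge0$ with $\Lambda^j\ge k-1$. Compute $F=\mathrm{RANK}(\psi,j)$ and
$$R=\bigl\lfloor\kappa\,(F-\min F)+\theta\bigr\rfloor,\qquad\kappa=\frac1{1-(2J+1)\eta}.\tag{11}$$
Repeat until the score of $R$ is at most $(1+\varepsilon)\mathit{LP}$ and all loads are at most
$$\alpha=\bigl(1+\ln(2N^4)\bigr)/\lambda .$$

One attempt calls ROUND $N^{O(J)}$ times. We show in the Appendix that it succeeds with probability at least $\varepsilon/8$. The expected total running time is therefore $N^{O(J)}$.

## 6 Related work

Agony is due to Gupte et al. [2], and Tatti [3] solved the static problem with weights and a limit on the ranks. The temporal problems come from Tatti [1]. The closest later work is by Breitkopf et al. [4], who study exact algorithms for SEG-AGONY. They show that $k=2$ is polynomial and that the problem is fixed-parameter tractable in $|V|+\ell$. For $\ell=1$, they show that $k=3$ is NP-hard, and that $k=4$ is NP-hard even for score zero. Neither [1] nor [4] gives a guarantee or a lower bound for algorithms that may use extra changes. A similar relaxation of a per-vertex budget was considered for timeline covers by Dondi et al. [8].

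For min–max $s$–$t$ cut, summing the $K$ scenarios gives a $K$-approximation. Kasperski and Zieliński [9] rule out a ratio of $\log^{1-\varepsilon}K$ unless NP has quasi-polynomial algorithms. Charikar et al. [10] obtain $O(\sqrt n)$ in undirected graphs when the scenarios are the stars of the vertices. We know of no earlier subpolynomial guarantee for arbitrary scenarios. For min–max *paths*, Li et al. [11] obtain a polylogarithmic ratio in quasi-polynomial time. Bounding an exponential moment level by level, as we do, is a standard device in such recursive rounding.

Several other ingredients have predecessors. Davies et al. [12] cluster a metric derived from a Sherali–Adams solution in order to schedule jobs with precedence constraints. The maximum of cones in RANK follows the form of McShane's extension formula [13]. Comparing a point with two candidates only where the candidates differ, as in (7), recalls the estimator of Yatracos [14]. Our lower bound decodes small fixing sets from a long code, an approach familiar from promise constraint satisfaction [15].

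## 7 Concluding remarks

We showed that SEG-AGONY can be solved within $1+\varepsilon$ in expected quasi-polynomial time, for any number of change points. The price is a polylogarithmic factor in the changes of each vertex, and slightly more ranks when their number is limited. For fixed $\ell\ge2$, a polylogarithmic factor is unavoidable unless NP has randomized quasi-polynomial algorithms.

Since Proposition 3 accepts arbitrary budgets, the same algorithm handles individual limits $\ell_v$, limits within time windows, and limits on how many vertices change at once.

Our contribution is theoretical: the exponents are large and we have not implemented the algorithm. We leave open whether a polylogarithmic factor is possible in polynomial time, whether the limit $k$ can be kept exactly, and whether Proposition 2 extends to a single change point.

## A Proofs of the propositions

We use the inequality
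$$\exp(x)\le1+(1+\eta)x\qquad\text{for }0\le x\le\eta.\tag{12}$$

### A.1 Proof of Lemma 1

Draw the $\xi_c$ independently from the exponential distribution with rate $L/a$. Fix $v$ and $1\le i<|X|$. Condition on the $(i+1)$th largest value $y$ among the numbers $g_c(v)+\xi_c$, and on the set of the $i$ indices with larger values. These $i$ values are conditionally independent. By memorylessness, each is at most $y+\gamma a$ with probability at most $L\gamma=\eta/4$.

If $|C(v)|>i$, then all $i$ values are at most $y+\gamma a$. Hence $\mathbb P(|C(v)|>i)\le(\eta/4)^i$, and so $\mathbb E(|C(v)|-1)\le\eta/3$.

Each of the events $\xi_c>a$ and $|C(v)|>L$ has probability at most $1/(4N)$. Thus, with probability at least $1/2$, none of them occurs. We resample until this is the case, which at most doubles the expectation of the nonnegative variable $|C(v)|-1$. ∎

### A.2 Proof of Proposition 4

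We use induction on $j$. For $j=0$, parts (a) and (b) follow from $\Phi=\mu$ and (2). For (c), take $Y=0$ and let $Z$ be the load. By (4), a pair is a descent with probability at most $\delta(u,v)\le W\Delta_0$, so $\mathbb EZ\le W\Delta_0\|b\|$.

Let $j\ge1$ and write $\Delta=\Delta_j=2a$. The induction hypothesis applies to all narrow pairs. Put
$$P^{cd}=\Phi^{cd}+\xi_c-\xi_{cd},\qquad I(u,v)=\{(c,d):c\in C(u),\ d\in D_c(v)\}.$$
Steps 1–3 of the algorithm are independent of each other. Hence the sets $I(u,v)$ are independent of the functions $\Phi^{cd}$, and
$$|I(u,v)|\le L^2,\qquad\mathbb E|I(u,v)|\le(1+\eta)^2.\tag{13}$$

*Step 1 (parts (a) and (b)).* Every $\Phi^{cd}$ differs from $\mu^{cd}$ by at most $2\Delta_{j-1}=4a/\Lambda\le\gamma^2a/4$. Therefore any $d$ minimizing $P^{cd}(v)$ lies in $D_c(v)$. Moreover,
$$-\frac{\gamma a}2-\frac{\gamma^2a}4\ \le\ \min_dP^{cd}(v)-g_c(v)-\xi_c\ \le\ \frac{\gamma^2a}4 .$$
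This interval has length at most $\gamma a$, so any $c$ attaining $\Phi(v)$ lies in $C(v)$. Part (a) follows from the same bounds, because $\max_cg_c(v)=\mu(v)$ and $0\le\xi_c\le a$.

Given $u$ and $v$, let $c$ attain $\Phi(u)$, and let $d$ minimize $P^{cd}(v)$. Then
$$(c,d)\in I(u,v),\qquad\Phi(u)\le P^{cd}(u),\qquad\Phi(v)\ge P^{cd}(v).\tag{14}$$
In particular,
$$(\Phi(u)-\Phi(v))_+\le\sum_{(c,d)\in I(u,v)}\bigl(\Phi^{cd}(u)-\Phi^{cd}(v)\bigr)_+ .$$
Each term has expectation at most $K_{j-1}\delta^{cd}(u,v)$, whether or not the pair is narrow. Now (5), (13), and $1+2\eta\le(1+\eta)^2$ prove (b).

*Step 2 (long pairs).* Fix an admissible $b$. By (3), $\mathit{len}_\psi(b)\le W\Delta$. By (a), a pair with $\mu(v)-\mu(u)>2\Delta$ is never a descent, so we discard such pairs. Call a remaining pair *long* if $\delta(u,v)>\Delta/\eta$, and *short* otherwise. Let $S_{\rm long}$ and $S_{\rm short}$ be the sums of $b(u,v)\delta(u,v)$ over the two classes.

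Let $Y_0(\theta)$ be the $b$-weight of the long pairs satisfying
$$\lfloor\mu(u)+\Delta+\theta\rfloor>\lfloor\mu(v)-\Delta+\theta\rfloor .$$
These include all long descents of $\lfloor\Phi+\theta\rfloor$. By (4), a long pair is counted with probability at most $\delta(u,v)+2\Delta\le(1+2\eta)\delta(u,v)$. Thus
$$\mathbb EY_0\le(1+2\eta)S_{\rm long},\qquad Y_0\le\eta S_{\rm long}/\Delta\le W.\tag{15}$$

*Step 3 (short pairs use only narrow views).* Let $(u,v)$ be short and let $(c,d)\in I(u,v)$. By (2),
$$\rho(u,v)\le2\Delta/\eta+2\Delta\le3\Delta/\eta .$$
Since $c\in C(u)$, we have $g_c(u)\ge\mu(u)-\Delta$, while (6) gives $g_c(u)\le\mu(u)-\eta\rho(c,u)$. Hence $\rho(c,u)\le\Delta/\eta$ and $\rho(c,v)\le4\Delta/\eta$.

Since $d\in D_c(v)$, we have by (6)
$$\mu^{cd}(v)\le g_c(v)+\gamma a\le\mu(v)-\eta\rho(c,v)+\Delta .$$
On the other hand, $\operatorname{med}(\psi_c,\psi_d,\psi_v)$ lies between $\psi_c$ and $\psi_v$, so
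$$\mu^{cd}(v)\ge\mu(v)-\rho(c,v)+\eta\rho(d,v)-\eta\rho(c,v).$$
Together these give $\rho(d,v)\le(\rho(c,v)+\Delta)/\eta\le5\Delta/\eta^2$, and therefore $\rho(c,d)\le9\Delta/\eta^2$. By (5), the width of $\psi^{cd}$ is at most $18\Delta/\eta^2\le W\Delta_{j-1}$. So $(c,d)$ is narrow.

*Step 4 (part (c)).* Condition on the shifts $\xi_c$ and $\xi_{cd}$. For each narrow $(c,d)$, let $b^{cd}$ be the restriction of $b$ to the short pairs $(u,v)$ with $(c,d)\in I(u,v)$. Let $S^{cd}$ be its length in the view $\psi^{cd}$.

Apply the induction hypothesis to the admissible budget $b^{cd}$. It provides two variables, which depend on the random choices of the recursive call and on its rounding offset. The load has period $1$ in this offset, so we extend both variables periodically. Let $Y^{cd}$ and $Z^{cd}$ be their values at the offset $\theta+\xi_c-\xi_{cd}+\zeta_{cd}$.

By (14) and Step 3, every short descent of $\lfloor\Phi+\theta\rfloor$ is counted in some load $b^{cd}(\lfloor P^{cd}+\theta\rfloor)$. Hence
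$$b(\lfloor\Phi+\theta\rfloor)\le Y+Z,\qquad Y=Y_0+\sum_{c,d}Y^{cd},\qquad Z=\sum_{c,d}Z^{cd}.$$
Each offset is uniform modulo $1$. So, by (13),
$$\mathbb EZ\le K_{j-1}W\Delta_0\ \mathbb E\sum_{c,d}\|b^{cd}\|\le K_jW\Delta_0\|b\| .$$

To bound $Y$, put $f^{cd}(\theta)=\mathbb E\bigl[\exp(\lambda Y^{cd})-1\mid\xi,\theta\bigr]\geq 0$. The induction hypothesis gives
$$\int_0^1f^{cd}(\theta)\,d\theta\le\lambda K_{j-1}S^{cd},\qquad f^{cd}(\theta)\le\frac{\lambda K_{j-1}S^{cd}}{\Delta_{j-1}}.\tag{16}$$
The second bound holds because $\zeta_{cd}$ has density at most $1/\Delta_{j-1}$ modulo $1$. By (5) and (13),
$$\sum_{c,d}S^{cd}\le2L^2W\Delta,\qquad\mathbb E\sum_{c,d}S^{cd}\le(1+\eta)^4S_{\rm short}.\tag{17}$$

Given $\xi$ and $\theta$, the variable $Y_0$ is fixed and the variables $Y^{cd}$ are independent. Therefore
$$\mathbb E[\exp(\lambda Y)\mid\xi,\theta]=\exp(\lambda Y_0)\prod_{c,d}\bigl(1+f^{cd}(\theta)\bigr)\le\exp\Bigl(\lambda Y_0+\sum_{c,d}f^{cd}(\theta)\Bigr).$$
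By (15)–(17) and $K_{j-1}\le2$, the last exponent is at most $\lambda(W+4L^2W\Lambda)\le\eta$. We may thus apply (12), and then average over $\theta$ and $\xi$:
$$\mathbb E\exp(\lambda Y)\le1+(1+\eta)\lambda\Bigl((1+2\eta)S_{\rm long}+K_{j-1}(1+\eta)^4S_{\rm short}\Bigr)\le1+\lambda K_j\,\mathit{len}_\psi(b).$$
This proves (c). ∎

### A.3 Proof of Proposition 5

We use induction on $j$, and write $p=\tilde{\mathbb P}(\psi_u<\psi_v)$. Since $\Gamma_j\le2$ and $\Lambda\geq J$, we have
$$\lambda LM_j\le2\lambda L(J+1)W\le\eta.\tag{18}$$

*Step 1 (the case $j=0$).* Parts (a) and (c) follow from (8) and (9), and so does (b) when $\tau=0$. Suppose that $\tau=p-\eta>0$. As $\psi$ is integer-valued, $\delta(v,u)\ge p$. By (2), (a), and $2\omega_0\le\eta$,
$$F(u)-F(v)+\tau\le\bigl(\delta(u,v)-p+\eta\bigr)+(p-\eta)=\delta(u,v).$$

*Step 2 (part (a)).* Let $j\ge1$ and put $P^c=Q^c+(1-\eta)F^c$. By (8) and induction,
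$$|P^c-g_c|\le2\omega_{j-1}=4a/\Lambda\le\gamma a/2 .$$
This gives $|F-\mu|\le a+\gamma a/2\le\omega_j$. It also shows that any $c$ attaining $F(u)$ lies in $C(u)$. For this $c$ and every $v$,
$$F(u)-F(v)\le P^c(u)-P^c(v).\tag{19}$$

*Step 3 (part (b)).* Every $c\in C(u)$ satisfies $\eta\rho(c,u)\le2a$, that is, $\rho(c,u)\le\eta\Lambda^{j-1}$. By Markov's inequality,
$$\tilde{\mathbb P}\bigl(|\psi_u-\psi_c|\ge\Lambda^{j-1}\bigr)\le\eta .$$
Outside this event, $\psi_u<\psi_v$ implies $\psi^c_u<\psi^c_v$. Hence the margin $\tau^c$ in part (b) for the call $\mathrm{RANK}(\psi^c,j-1)$ is at least $(p-2j\eta)_+$. As $\tau^c\le1$, it follows that $\tau\le(1-\eta)\tau^c$. By (19),
$$\bigl(F(u)-F(v)+\tau\bigr)_+\le\sum_{c\in C(u)}\Bigl[\bigl(Q^c(u)-Q^c(v)\bigr)_++(1-\eta)\bigl(F^c(u)-F^c(v)+\tau^c\bigr)_+\Bigr].$$
The set $C(u)$ is independent of the functions $Q^c$ and $F^c$. By (8), induction, and (10), each bracket has expectation at most $\Gamma_{j-1}(1+\eta)\delta(u,v)$. Since $\mathbb E|C(u)|\le1+\eta$, part (b) follows.

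*Step 4 (part (c)).* Condition on $\xi$, and let $b^c$ be the restriction of $b$ to the pairs $(u,v)$ with $c\in C(u)$. By (19),
$$b(F)\le\sum_c\bigl(b^c(Q^c)+b^c(F^c)\bigr).$$
Bound each term by (9) or by induction, and let $Y$ and $Z$ be the sums of the resulting variables. Put $M=K_JW+M_{j-1}$, so that $(1+\eta)^2M\le M_j$. The calls are independent, hence
$$\mathbb E[\exp(\lambda Y)\mid\xi]\le\exp\Bigl(\lambda M\sum_c\overline{b^c}\Bigr),\qquad\mathbb E[Z\mid\xi]\le M\Delta_0\sum_c\|b^c\| .$$
We have $\sum_c\overline{b^c}\le L\bar b\le L$, so the exponent is at most $\eta$ by (18). Also,
$$\mathbb E\sum_c\overline{b^c}\le(1+\eta)\bar b,\qquad\mathbb E\sum_c\|b^c\|\le(1+\eta)\|b\| .$$
Applying (12) gives $\mathbb E\exp(\lambda Y)\le1+\lambda M_j\bar b$, and we also get $\mathbb EZ\le M_j\Delta_0\|b\|$. ∎

### A.4 Proof of Proposition 3

Consider one attempt of the algorithm in Section 5. Since $\Lambda^J\ge N^6\ge k$, we have $j\le J$, so Proposition 5 applies. Note that $\kappa\le\exp(\varepsilon/10)$ and $\Gamma_j\le\exp(7\varepsilon/40)$. Thus $\kappa\Gamma_j\le1+\varepsilon/2$.

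*Step 1 (number of ranks).* We have $0\le\mu\le k-1$, and $\omega_j\le\eta^2(k-1)$ by the choice of $j$. Hence
$$\kappa(\max F-\min F)\le\kappa(1+2\eta^2)(k-1)\le(1+\varepsilon)(k-1).$$
This gives the stated bound on $R$.

*Step 2 (score).* Fix an arc $(u,v)$, and let $p=\tilde{\mathbb P}(r_u<r_v)$. Then
$$\tilde{\mathbb E}(r_u-r_v+1)_+=\delta(u,v)+1-p .$$
The number $\tau^*=(p-(2J+1)\eta)_+$ is at most the margin $\tau$ of Proposition 5(b), and it satisfies $0\le1-\kappa\tau^*\le\kappa(1-p)$. By (4) and (11),
$$\begin{aligned}
\mathbb E\bigl(R(u)-R(v)+1\bigr)_+&=\mathbb E\bigl(\kappa(F(u)-F(v))+1\bigr)_+\\
&\le\kappa\,\mathbb E\bigl(F(u)-F(v)+\tau^*\bigr)_++\kappa(1-p)\\
&\le\kappa\Gamma_j\bigl(\delta(u,v)+1-p\bigr).
\end{aligned}$$
The expected score is therefore at most $(1+\varepsilon/2)\mathit{LP}$. By Markov's inequality, the score is at most $(1+\varepsilon)\mathit{LP}$ with probability at least $\varepsilon/4$. If $\mathit{LP}=0$, the score is $0$ almost surely.

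*Step 3 (loads).* Fix $b\in\mathcal B$. Every descent of $R$ is a descent of $F$. By Proposition 5(b), a pair with $\tilde{\mathbb P}(r_u>r_v)=0$ is almost surely not a descent of $F$, so we remove these pairs from $b$. For any other pair, (1) with $U=\{u,v\}$ shows that $b(u,v)\le1$. Hence $\|b\|\le N^2$.

Proposition 5(c) and (18) now give $b(R)\le Y+Z$, where
$$\mathbb E\exp(\lambda Y)\le2,\qquad\lambda\,\mathbb EZ\le\Delta_0N^2\le N^{-4}.$$
By Markov's inequality, each of the events $\lambda Y>\ln(2N^4)$ and $\lambda Z>1$ has probability at most $N^{-4}$. There are at most $N$ budgets, so some load exceeds $\alpha$ with probability at most $2N^{-3}\le\varepsilon/8$.

An attempt therefore succeeds with probability at least $\varepsilon/8$. Finally, $\alpha=O(L^3\Lambda^3/\eta^3)$ and $\Lambda=O(N^{6/J}L^2/\eta^2)$, which gives the stated value of $\alpha$. ∎

### A.5 Proof of Proposition 2

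We reduce from LABEL COVER. An instance is a bipartite graph without isolated vertices, an alphabet $\Sigma=\{1,\dots,\sigma\}$, and a map $\pi_{uv}\colon\Sigma\to\Sigma$ for each edge from a left vertex $u$ to a right vertex $v$. A labelling $(a_u)$ satisfies this edge if $\pi_{uv}(a_u)=a_v$.

By the PCP and parallel repetition theorems [16, 17], there is a constant $c_1>0$ with the following property. For every integer $p\geq1$, a 3SAT formula of size $n$ can be turned in time $n^{O(p)}$ into an instance with $\sigma=2^{O(p)}$. If the formula is satisfiable, then some labelling satisfies all edges. Otherwise, every labelling satisfies at most a $2^{-c_1p}$ fraction of them.

Let $H$ be a positive integer with $H^2<2^{c_1p}$.

*Step 1 (construction).* The temporal graph has *permanent* vertices: a vertex $o$, and a vertex $x_{u,S}$ for every vertex $u$ on either side and every $S\subseteq\Sigma$. Let $n_0$ be their number. Time consists of $Hn_0+1$ consecutive blocks, each with time stamps $1,\dots,2\sigma$. Each block has its own additional vertices $z_{u,S}$, and the following edges.

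- For left $u$ and $i\in S$: the edge $x_{u,S}\to z_{u,S}$ at time $2i-1$, and the edge $z_{u,S}\to x_{u,S\setminus\{i\}}$ at time $2i$.
- For right $v$ and $i\notin S$: the edge $z_{v,S}\to x_{v,S}$ at time $2i-1$, and the edge $x_{v,S\cup\{i\}}\to z_{v,S}$ at time $2i$.
- At time $1$: the edges $o\to x_{u,\Sigma}$ for left $u$, and $x_{v,\emptyset}\to o$ for right $v$.
- At time $1$: the edge $x_{u,S}\to x_{v,S'}$ whenever $uv$ is an edge and $\pi_{uv}(S)\subseteq S'$.

*Step 2 (a perfect labelling gives score $0$ with two changes).* Define levels as follows. For left $u$, the level of $x_{u,S}$ is $2(\sigma-|S|)$, and that of $z_{u,S}$ is one larger. For right $v$, the level of $x_{v,S}$ is $4\sigma+2-2|S|$, and that of $z_{v,S}$ is one smaller. Every edge not incident to $o$ increases the level, and all levels are below $B=4\sigma+3$.

On both sides, give $x_{u,S}$ the bit $1$ if $a_u\in S$, and the bit $0$ otherwise. Give $z_{u,S}$ the same bit, except at time $2a_u$ of its block, when its bit is $0$ for left $u$ and $1$ for right $u$. No edge decreases the bit. For the last group of edges this follows from $\pi_{uv}(a_u)=a_v$.

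Let $o$ have rank $B$, and let every other vertex have rank equal to its level plus $2B$ times its bit. The vertices $x_{u,\Sigma}$ have bit $1$ and the vertices $x_{v,\emptyset}$ have bit $0$, so all edges are forward. Permanent vertices never change, and the others change at most twice.

*Step 3 (score $0$ with $H$ changes gives a good labelling).* The permanent vertices change at most $Hn_0$ times in total, so there is a block in which none of them changes. Within this block, call a vertex *high* when its rank exceeds that of $o$, and *low* otherwise. Since the score is $0$, no edge goes from a high vertex to a low vertex.

For left $u$, the vertex $x_{u,\Sigma}$ is high. Choose a minimal $S_u$ such that $x_{u,S_u}$ is high. For every $i\in S_u$, the vertex $z_{u,S_u}$ is high at time $2i-1$ and low at time $2i$. Hence $|S_u|\le H$.

For right $v$, the vertex $x_{v,\emptyset}$ is low. Choose a maximal $S_v$ such that $x_{v,S_v}$ is low. For every $i\notin S_v$, the vertex $z_{v,S_v}$ is low at time $2i-1$ and high at time $2i$. Hence $|\Sigma\setminus S_v|\le H$.

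For every edge $uv$ we have $\pi_{uv}(S_u)\not\subseteq S_v$, since otherwise an edge would go from a high vertex to a low one. In particular, $S_u$ and $\Sigma\setminus S_v$ are nonempty. Choose $a_u$ uniformly from $S_u$ and $a_v$ uniformly from $\Sigma\setminus S_v$, all independently. Each edge is satisfied with probability at least $H^{-2}>2^{-c_1p}$, so the formula is satisfiable.

*Step 4 (size).* The graph has $m\le Hn^{O(p)}2^{O(\sigma)}$ edges. For constant $H$, a constant $p$ suffices and the reduction is polynomial. For the second claim, take $p=\lceil\log_2\log_2n\rceil$ and $H=\lfloor2^{c_1p/3}\rfloor$. Then $\log m\le(\log n)^{O(1)}$, so the reduction is quasi-polynomial. Moreover, $H\ge(\log m)^{c_0}$ for a constant $c_0>0$ and all sufficiently large $n$. ∎
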